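# Shared QA-Calibration: One Calibrator for All Groups from Fewer Labels Than Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

QA-calibration asks that a language model's confidence be calibrated within each of $K$ cells of question-and-answer pairs. Existing schemes fit one calibrator per cell, and their guarantees need labelled data in every cell. We ask what it costs to learn a single *shared* calibrator, which sees the elicited score but not the cell. Let the score take $L$ values, let $\epsilon$ be the target error, and put $B=\min\{L,1/\epsilon\}$. If some function of the score is exactly QA calibrated, the sample complexity for $K\ge B$ is
$$\tilde\Theta\left(\frac{L+\sqrt{KLB}}{\epsilon^2}+\Big(\frac{K^2LB^2}{\epsilon^4}\Big)^{1/3}\right).$$
QA-calibration is then possible even when almost every cell has no data. For deep balanced partitions the sample complexity is $\Theta(\sqrt{KL}\,B/\epsilon^2)$, with no logarithmic gap, and it is attained in polynomial time. Without an exact calibrator the saving disappears: for small $\epsilon$, matching the best shared calibrator takes $\tilde\Theta((L+KB)/\epsilon^2)$ labels. All lower bounds allow randomized calibrators.

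## 1 Introduction

A language model can report confidence scores that are calibrated on average and still mislead a user who cares about one topic. Manggala et al. (2025) address this with *QA-calibration*. A fixed map $\beta$, such as a kd-tree on text embeddings, divides the question-and-answer pairs into cells, and calibration is required within each cell.

They state the posthoc goal as learning one map $g:[0,1]\to[0,1]$ such that $g\circ h$ is QA calibrated, where $h$ is the elicited score. Their algorithms, however, return a table of maps, one per cell. Their guarantee needs on the order of $\epsilon^{-2}$ labels in every cell. They note that deep trees leave cells short of data, and they respond by pooling across cells in a parametric model.

This suggests taking the stated goal literally. *When does one map calibrate all cells, and how many labels does it take to find that map?* Such a map is the extreme case of pooling. It needs no embedding at test time, and it applies to cells never seen in training. It generally differs from the average-case calibrator, because the cells determine which scores must be merged (Example 2.1).

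**Our Contributions:**

1. We show that, for two cells, an exact shared calibrator exists precisely when the score can be coarsened to display a weak form of Simpson's paradox.

2. We determine the sample complexity of shared QA-calibration in three settings. When an exact calibrator exists, it is sublinear in the number of cells.

| Assumption | Labels needed and sufficient | Result |
|---|---|---|
| None; compete with the best shared calibrator | $\tilde\Theta\big((L+KB)/\epsilon^2\big)$ | Theorem 3.1 |
| An exact deterministic calibrator exists | $\tilde\Theta\big((L+\sqrt{KLB})/\epsilon^2+(K^2LB^2/\epsilon^4)^{1/3}\big)$ | Theorem 3.2 |
| An exact calibrator exists; cells are many and balanced | $\Theta\big(\sqrt{KL}\,B/\epsilon^2\big)$ | Theorem 3.3 |

3. We give a polynomial-time scheme that attains the last rate and uses only two labelled answers from any one cell. If such pairs can be sampled directly, its cost does not depend on the number of cells.

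## 2 Defining Shared QA-calibration

### 2.1 Notation

Let $(Q,A)$ be a random question and answer, and let $Y\in\{0,1\}$ indicate that the answer is correct. The cell is $S=\beta(Q,A)\in[K]$. The score $H=h(Q,A)$ takes $L$ values, as it does when the model chooses from a list of confidence phrases or when the score has been binned. We identify these values with $[L]$. The learner receives $N$ independent draws from the law $P$ of $(S,H,Y)$.

**Definition 2.1 (Shared calibrator).** A shared calibrator $g$ reports the value $p$ with probability $g_p(x)$ when the score is $x$. Here $p$ ranges over a finite subset of $[0,1]$. It is *deterministic* if every $g_p(x)$ is $0$ or $1$.

The QA-calibration error of Manggala et al., applied to the reported value, is
$$\mathrm{CE}(g)=\sum_{s}\sum_{p}\big|b_{s,p}(g)\big|,\qquad b_{s,p}(g)=\mathbb E\big[\mathbf 1\{S=s\}\,g_p(H)\,(Y-p)\big].\tag{1}$$
We call $b_{s,p}$ a *bias*. We call $g$ *exact* if $\mathrm{CE}(g)=0$, and write $\mathrm{OPT}=\inf_g\mathrm{CE}(g)$. The cells are *balanced* if each has probability at most $2/K$, which is what the median splits of a kd-tree aim for.

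Throughout, $0<\epsilon\le1/2$ and $B=\min\{L,1/\epsilon\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 One Calibrator Instead of One per Cell

**Example 2.1.** Consider two equally likely cells.

| Score | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Frequency in cell 1 | 3/8 | 1/8 | 3/8 | 1/8 |
| Accuracy in cell 1 | 0.25 | 0.45 | 0.65 | 0.85 |
| Frequency in cell 2 | 1/8 | 3/8 | 1/8 | 3/8 |
| Accuracy in cell 2 | 0.15 | 0.35 | 0.55 | 0.75 |

Cell 1 is more accurate at every score. The ideal average-case calibrator $\mathbb E[Y\mid H]$ has QA-calibration error $0.0375$. Yet reporting $0.3$ on scores 1 and 2, and $0.7$ on scores 3 and 4, is exact.

The mechanism is the one behind Simpson's paradox. For two cells, it is the only mechanism.

**Proposition 2.1.** Let $K=2$, with both cells of positive probability and $\mathbb E[Y\mid S=1]\ge\mathbb E[Y\mid S=2]$. An exact shared calibrator exists if and only if some finite-valued randomized function $Z$ of $H$ satisfies
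$$\mathbb E[Y\mid S=1,Z=z]\le\mathbb E[Y\mid S=2,Z=z]$$
for every $z$ at which both sides are defined.

The proof is in Appendix A.

## 3 Achieving Posthoc Shared QA-calibration

All three schemes use the cells during training. At test time they apply the returned calibrator to the score alone.

### 3.1 Approach 1: Empirical minimization

Let $M=\lceil2/\epsilon\rceil$. Among calibrators with values in $\{0,1/M,\dots,1\}$, return one that minimizes the empirical version of (1). This is a linear program.

### 3.2 Approach 2: Testing against proxy labels

When cells hold few points, the empirical error is mostly noise. We can instead test whether the true labels resemble labels simulated from a candidate calibrator. For each function $g:[L]\to\{0,\frac1{100N},\dots,1\}$, do the following.

1. Let $\bar g$ be $g$ rounded down to a multiple of $\epsilon/2$.
2. From the first half of the data, form the triples $(S,\bar g(H),Y)$.
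3. From the second half, form $(S,\bar g(H),\tilde Y)$, where $\tilde Y\sim\mathrm{Bernoulli}(g(H))$.
4. Run the closeness test of Diakonikolas et al. (2021) on the two samples, at distance $\epsilon/2$ and failure probability $\frac1{10}(100N+1)^{-L}$.

Return $\bar g$ for any candidate that passes.

### 3.3 Approach 3: Pair binning

This scheme learns from pairs of answers that fall in the same cell. Index vectors and matrices by $z=(x,y)\in[L]\times\{0,1\}$, and let $e_z$ be the coordinate vectors. Define the norm
$$\|E\|_*=\max\sum_{z,z'}E_{zz'}\langle u_z,u'_{z'}\rangle,$$
where the maximum is over Euclidean vectors $u_z,u'_{z'}$ of length at most one.

1. Put $n=N/5$ and keep the first $\mathrm{Poisson}(n)$ data points, failing if there are too few. In each cell $s$ with at least two kept points, let $z_s,z'_s$ be the first two values of $(H,Y)$. Sum over these cells to form
$$\hat G=\frac K{n^2}\sum_s e_{z_s}e_{z'_s}^\top.$$
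2. Let $\tilde G$ be a positive semidefinite matrix closest to $\hat G$ in $\|\cdot\|_*$.
3. Put $M=\lceil2/\epsilon\rceil$. A *binning* consists of vectors $g_j,v_j\in\mathbb R^L$, for $j\in[M]$, with
$$g_j\ge0,\qquad\sum_jg_j=\mathbf 1,\qquad\tfrac{j-1}Mg_j\le v_j\le\tfrac jMg_j.$$
Its residuals are $r_j(x,y)=y\,g_j(x)-v_j(x)$. Find a binning that minimizes $\sum_j(r_j^\top\tilde Gr_j)^{1/2}$ and has at most $L$ nonzero $g_j$ (see Lemma B.1).
4. On score $x$, report $j/M$ with probability $g_j(x)$.

Step 2 is a semidefinite program. Step 3 is a second-order cone program followed by a linear program. The scheme therefore runs in polynomial time.

### 3.4 Distribution-Free Analysis

The *sample complexity* of a class of distributions is the least $N$ for which some learner returns a shared calibrator with $\mathrm{CE}(\hat g)\le\mathrm{OPT}+\epsilon$, with probability at least $2/3$, under every $P$ in the class.

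The lower bounds assume $L\ge C_0$, $\epsilon\le1/C_0$ and $K\ge B$, for an absolute constant $C_0$. The upper bounds do not need these conditions.

**Theorem 3.1 (No assumption).** The sample complexity $N_{\rm all}$ of the class of all distributions satisfies
$$N_{\rm all}\le C\,\frac{L\log(1/\epsilon)+KB}{\epsilon^2},$$
and Approach 1 attains this bound. If $\epsilon\le c/\log K$, then, even for balanced cells,
$$N_{\rm all}\ge c\,\frac{L+KB/\log^3K}{\epsilon^2}.$$

**Theorem 3.2 (An exact calibrator exists).** Let $N_{\rm exact}$ be the sample complexity of the distributions that have an exact deterministic shared calibrator. Put
$$\mathcal R=\frac{L+\sqrt{KLB}}{\epsilon^2}+\Big(\frac{K^2LB^2}{\epsilon^4}\Big)^{1/3}.$$
Then $c\,\mathcal R\le N_{\rm exact}\le C\,\mathcal R\log(KL/\epsilon)$. Approach 2 attains the upper bound with a deterministic calibrator.

**Theorem 3.3 (Deep balanced partitions).** Let $K\ge CLB^2/\epsilon^4$. The sample complexity of the distributions with balanced cells and an exact, possibly randomized, shared calibrator is
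$$\Theta\big(\sqrt{KL}\,B/\epsilon^2\big).$$
Approach 3 attains this rate. With the same number of labels, it satisfies
$$\mathrm{CE}(\hat g)\le\epsilon+7\sqrt{B\cdot\mathrm{OPT}}\tag{2}$$
with probability at least $2/3$ under every distribution with balanced cells.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Comparing the theorems.** Suppose $L$ and $1/\epsilon$ are both of order $\log^2K$. Up to logarithms, the three settings need $K$, $K^{2/3}$ and $K^{1/2}$ labels. In the last two, all but a vanishing fraction of the cells are absent from the training data.

In the first setting, sharing has a price. Reporting each cell's empirical accuracy attains error $\epsilon$ from $O(K/\epsilon^2)$ labels. Merely matching the best shared calibrator costs about $B$ times as many.

**Applying Theorem 3.3 to users.** A cell can also be a single user, in which case there may be no useful bound on $K$.

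**Corollary 3.4 (Two answers per user).** Let the set of cells be countable, with arbitrary probabilities. Draw $CLB^2/\epsilon^4$ cells independently from the law of $S$, and draw two independent labelled answers from each. Run Approach 3 with $\hat G$ equal to the average of $e_ze_{z'}^\top$ over these pairs. Then (2) holds with probability at least $2/3$.

## 4 Related Work

**Posthoc Calibration.** Histogram binning (Gupta and Ramdas, 2021) and scaling-binning (Kumar et al., 2019) learn one map and target average-case error. Manggala et al. (2025) extend both to cells. Their guarantee requires $N\gtrsim K/\epsilon^2$, even if one map would serve every cell.

**Group Notions of Calibration.** Collina et al. (2026) show that multicalibration over polynomially many groups has sample complexity $\tilde\Theta(\epsilon^{-3})$. Noarov and Roth (2026) attain this rate with deterministic predictors. In that setting the groups are functions of the predictor's input, so an exact solution always exists. The error is also a maximum over groups of mass-weighted errors, whereas (1) sums over cells. Our hard instances share with Collina et al. the use of a staircase of accuracy levels. The upper bound in Theorem 3.1 is a routine uniform convergence argument, in the spirit of Shabat et al. (2020).

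**Calibration Without the Group.** Liu et al. (2019) bound the group calibration error of unconstrained learners. Benger and Ligett (2026) post-process for sufficiency when group membership is available. Exactness is the invariance condition of Arjovsky et al. (2019) and the multi-domain calibration of Wald et al. (2021). An exact calibrator exists just when some randomized function of $H$ makes $S$ and $Y$ conditionally independent. This is the vanishing of the intrinsic information of Maurer and Wolf (1999). Lemma B.1 parallels the alphabet bound of Christandl et al. (2003) for that quantity. We know of no earlier matching bounds on the cost of learning such a map as the number of groups grows.

**Distribution Testing and Estimation.** The upper bound in Theorem 3.2 is a reduction to the test of Diakonikolas et al. (2021). Testing lower bounds do not give its converse, because our learner is promised a solution and may merge or randomize scores freely. The construction in Appendix C.2 overcomes this.

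We borrow several other techniques. Hiding light cells behind heavy ones comes from closeness testing (Valiant, 2011; Diakonikolas and Kane, 2016). Moment matching for the absolute value comes from Lepski et al. (1999) and Cai and Low (2011). Cao et al. (2023) estimate a Gram matrix from two observations per row. Guédon and Vershynin (2016) use Grothendieck's inequality to control sparse random matrices.

## 5 Conclusions

If one map of the score calibrates every cell, an accurate map can be learned from far fewer labels than there are cells. If none does, finding the best one can cost more than calibrating each cell separately.

**Limitations.** Exactness is a strong assumption when $K$ is much larger than $L$, and we do not know whether the dependence on OPT in (2) is optimal. Approach 2 takes time exponential in $L$. For exact calibrators that must randomize, and for exact calibrators on balanced cells, we establish the rate only in the setting of Theorem 3.3. Theorems 3.1 and 3.2 have logarithmic gaps. The results concern calibration error rather than sharpness, and we report no experiments.

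## A Additional Details for Section 2

*Proof of Proposition 2.1.* If $g$ is exact, take $Z$ to be its output.

For the converse, define for $u\in\mathbb R_+^L$
$$m_s(u)=\mathbb E[\mathbf 1\{S=s\}u(H)],\qquad y_s(u)=\mathbb E[\mathbf 1\{S=s\}u(H)Y],\qquad F=y_1m_2-y_2m_1.$$
If $F(\mathbf 1)=0$, the constant $\mathbb E Y$ is exact. Otherwise $F(\mathbf 1)>0$.

Put $u_z(x)=\mathbb P(Z=z\mid H=x)$. The hypothesis gives $F(u_z)\le0$. The quadratic $t\mapsto F(u_z+t\mathbf 1)$ has positive leading coefficient, so it has a root $t_z\ge0$. The vectors
$$u'_z=\frac{u_z+t_z\mathbf 1}{1+\sum_{w}t_{w}}$$
are nonnegative, sum to $\mathbf 1$, and satisfy $F(u'_z)=0$. Hence there is $p_z\in[0,1]$ with $y_s(u'_z)=p_zm_s(u'_z)$ for both $s$. Drawing $z$ with probability $u'_z(x)$ and reporting $p_z$ is exact. ∎

## B Additional Details for Section 3: Upper Bounds

### B.1 Approach 1

Rounding the outputs of a calibrator to the grid raises (1) by at most $1/(2M)\le\epsilon/4$, by the triangle inequality.

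Let $\hat P$ be the empirical distribution. For a grid calibrator $g$, the empirical and true errors differ by at most
$$\max_{\sigma_{s,p}\in\{\pm1\}}(\mathbb E_{\hat P}-\mathbb E_P)\Big[\sum_p\sigma_{S,p}\,g_p(H)(Y-p)\Big].$$
For fixed $\sigma$ this expression is linear in $g$, so its maximum over $g$ is attained at a deterministic calibrator. Such a calibrator uses at most $\min\{L,M+1\}\le4B$ values. At most $(M+1)^L2^{4KB}$ functions therefore occur in the brackets, each with values in $[-1,1]$.

By Hoeffding's inequality and a union bound, the stated sample size makes all these deviations at most $\epsilon/4$ with probability at least $2/3$. The empirical minimizer then has error at most $\mathrm{OPT}+3\epsilon/4$. ∎

### B.2 Approach 2

We use Theorem 1.2 of Diakonikolas et al. (2021). For two unknown distributions on $D$ points, there is a test that distinguishes equality from total variation distance at least $\epsilon$, with failure probability at most $\delta$, using
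$$O\Big(\frac{D^{2/3}\log^{1/3}(1/\delta)}{\epsilon^{4/3}}+\frac{\sqrt{D\log(1/\delta)}+\log(1/\delta)}{\epsilon^2}\Big)$$
samples. In our case $D\le6KB$ and $\log(1/\delta)=O(L\log N)$, so $N=C\mathcal R\log(KL/\epsilon)$ is enough.

For a candidate $g$, the total variation distance between the two laws is
$$\tau(g)=\sum_{s,p}\big|\mathbb E[\mathbf 1\{S=s,\ \bar g(H)=p\}(Y-g(H))]\big|,$$
and $\mathrm{CE}(\bar g)\le\tau(g)+\epsilon/2$. By a union bound, with probability at least $0.9$ no candidate with $\tau(g)\ge\epsilon/2$ passes.

It remains to show that some candidate passes. Let $g^*$ be exact and deterministic, and let $g$ be its rounding to the fine grid. Then $\bar g(H)$ is a function of $g^*(H)$, so exactness gives $\tau(g)\le1/(100N)$. The input to the test is thus within total variation $0.01$ of an input drawn from two equal laws. This candidate passes with probability at least $0.89$. Both events hold with probability at least $0.79$. ∎

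### B.3 Approach 3

Let $m_s=\mathbb P(S=s)$, and let $P_s\in\mathbb R^{2L}$ be the law of $(H,Y)$ in cell $s$. For positive semidefinite $G$, define the seminorms
$$|r|_1=\sum_sm_s|\langle P_s,r\rangle|,\qquad|r|_G=(r^\top Gr)^{1/2}.$$
Every binning has $|r_j(x,y)|\le g_j(x)$, so $\sum_j|r_j(z)|\le1$ for all $z$. Put $B'=\min\{L,M\}\le3B$, and call a binning *sparse* if at most $B'$ of its $g_j$ are nonzero.

**Lemma B.1.** For any seminorm, any binning can be made sparse without increasing $\sum_j|r_j|$.

*Proof.* Minimize $\sum_j\lambda_j|r_j|$ over $\lambda\ge0$ subject to $\sum_j\lambda_jg_j=\mathbf 1$. The point $\lambda=\mathbf 1$ is feasible. There are $L$ equality constraints, so a basic optimal solution has at most $L$ nonzero entries. Use the binning $(\lambda_jg_j,\lambda_jv_j)$. ∎

**Lemma B.2.** Let $G,\tilde G$ be positive semidefinite with $\|G-\tilde G\|_*\le\eta$. Every sparse binning satisfies $\sum_j\big||r_j|_G-|r_j|_{\tilde G}\big|\le\sqrt{B'\eta}$.

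*Proof.* Let $E=G-\tilde G$, and let $\sigma_j$ be the sign of $r_j^\top Er_j$. The vectors $u_z=(r_j(z))_j$ and $u'_z=(\sigma_jr_j(z))_j$ have length at most one. Hence $\sum_j|r_j^\top Er_j|\le\eta$. Now apply $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and Cauchy–Schwarz. ∎

*Proof of (2).* Take $n=C\sqrt{KL}\,B/\epsilon^2$. The assumption on $K$ gives $n\le K$, so $nm_s\le2$. The Poisson count exceeds $N$ with probability at most $0.01$. We analyse the untruncated Poisson sample, in which cells are independent.

**The mean of $\hat G$.** Cell $s$ receives at least two points with a probability $\pi_s$ between $(nm_s)^2/(2e^2)$ and $(nm_s)^2/2$. Therefore
$$G:=\mathbb E\hat G=\sum_sw_sP_sP_s^\top,\qquad\frac{Km_s^2}{15}\le w_s=\frac{K\pi_s}{n^2}\le m_s.$$
Cauchy–Schwarz with the lower bound on $w_s$ gives the first inequality below. The upper bound on $w_s$ gives the second.
$$|r|_1\le4|r|_G,\qquad\text{and}\qquad|r|_G^2\le|r|_1\ \text{ if }\ \max_z|r(z)|\le1.\tag{3}$$

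**Concentration.** Fix sign vectors $\sigma,\sigma'$. The quantity $(n^2/K)\,\sigma^\top\hat G\sigma'$ is a sum of independent variables bounded by one. Their second moments sum to $\sum_s\pi_s\le n^2/K$. Bernstein's inequality and a union bound over the $2^{4L}$ pairs of sign vectors give, with probability at least $0.9$,
$$\max_{\sigma,\sigma'}\sigma^\top(\hat G-G)\sigma'\le C\Big(\frac{\sqrt{KL}}n+\frac{KL}{n^2}\Big).$$
Grothendieck's inequality states that $\|E\|_*\le2\max_{\sigma,\sigma'}\sigma^\top E\sigma'$ for every real matrix $E$. Since $G$ is feasible in step 2, we also have $\|\tilde G-G\|_*\le2\|\hat G-G\|_*$. With a large enough constant in $n$, the number $\eta=\|\tilde G-G\|_*$ therefore satisfies $8\sqrt{B'\eta}\le\epsilon/4$.

**Comparison.** Let $g^*$ be any shared calibrator. Assign each of its outputs to one interval $[\frac{j-1}M,\frac jM]$ that contains it. Sum $g^*_p$ and $p\,g^*_p$ over each interval to obtain $g_j$ and $v_j$. This binning has $\sum_j|r_j|_1\le\mathrm{CE}(g^*)$.

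By Lemma B.1, a sparse binning with residuals $r^\circ_j$ satisfies the same bound. By (3) and Cauchy–Schwarz, $\sum_j|r^\circ_j|_G\le\sqrt{B'\,\mathrm{CE}(g^*)}$.

Let $\hat r_j$ be the residuals chosen in step 3. Their optimality and two applications of Lemma B.2 give
$$\sum_j|\hat r_j|_G\le\sqrt{B'\,\mathrm{CE}(g^*)}+2\sqrt{B'\eta}.$$
Step 4 replaces $v_j$ by $(j/M)g_j$, which changes the biases by at most $1/M$ in total. By (3),
$$\mathrm{CE}(\hat g)\le\frac1M+\sum_j|\hat r_j|_1\le\frac{3\epsilon}4+4\sqrt{3B\,\mathrm{CE}(g^*)}.$$
Take the infimum over $g^*$. The spare $\epsilon/4$ allows the convex programs to be solved only to accuracy polynomial in $\epsilon$. ∎

*Proof of Corollary 3.4.* Now $G=\sum_sm_sP_sP_s^\top$, so (3) still holds, with Jensen's inequality giving its first part. With $n'$ pairs, Hoeffding's inequality and the same union bound give $\eta\le C\sqrt{L/n'}$ with probability at least $0.9$. The comparison step is unchanged. ∎

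## C Additional Details for Section 3: Lower Bounds

### C.1 Common setup

**Poisson sampling.** We construct finite measures $\mu$ on triples $(s,x,y)$, with total mass $|\mu|\ge3/2$, and put $P=\mu/|\mu|$. Unused cells and scores have mass zero. Write $\mathrm{CE}_\mu=|\mu|\,\mathrm{CE}$ for (1) computed under $\mu$.

Given a learner that uses $N$ points, put $n=5N$ and observe a Poisson process of intensity $n\mu$. With probability at least $0.99$ it has at least $N$ points. We pass a random $N$ of them to the learner, and use a fixed calibrator if there are too few.

For a Poisson process $(z_i)$ of intensity $\Lambda$, we use the identity
$$\mathbb E\prod_i\psi(z_i)=\exp\int(\psi-1)\,d\Lambda.\tag{4}$$
The process of intensity $\psi\Lambda$ has likelihood ratio $e^{-\int(\psi-1)d\Lambda}\prod_i\psi(z_i)$ with respect to it.

**Blocks.** For an amplitude $a\in[\epsilon,1/24]$, set
$$T=\Big\lfloor\frac{\min\{L,1/a\}}{24}\Big\rfloor,\qquad p_t=\frac14+\frac{2t-1}{4T},\qquad I_t=[p_t-5a,\ p_t+5a]\quad(t\in[T]).$$
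Then $1\le T\le K/24$, and the $I_t$ are disjoint subsets of $[1/4,3/4]$. The scores are divided into $T$ blocks. When discussing block $t$, we write an output as $p=p_t+aq$.

**Twin cells.** Each construction specifies laws $R_{t,\zeta}$ of $(H,Y)$ on block $t$, for $\zeta\in[-1,1]$. There are $k$ pairs of *twin* cells. The two cells of pair $i$ carry the measures
$$\frac1{2kT}\sum_t\omega_{it}R_{t,\zeta_{it}}\qquad\text{and}\qquad\frac1{2kT}\sum_t\omega_{it}R_{t,-\zeta_{it}},$$
with weights $\omega_{it}\ge0$. Put $\rho_t=\frac1k\sum_i\omega_{it}|\zeta_{it}|$ and $\lambda=n/(kT)$.

**Lemma C.1.** Suppose that the biases of $g$ at output $p$ under $R_{t,\zeta}$ and $R_{t,-\zeta}$ differ by $\kappa\zeta d_t(p)$, where $\kappa>0$. Then the twin cells contribute at least
$$\frac\kappa{2T}\sum_t\rho_t\Big(\sum_{p\in I_t}|d_t(p)|-\sum_{p\notin I_t}|d_t(p)|\Big)$$
to $\mathrm{CE}_\mu(g)$.

*Proof.* Since $|b|+|b'|\ge|b-b'|$, pair $i$ contributes at least $\frac\kappa{2kT}\sum_p|\sum_t\omega_{it}\zeta_{it}d_t(p)|$. For $p\in I_t$, bound the inner absolute value below by that of term $t$ minus those of the other terms. Sum over the disjoint intervals and then over $i$. ∎

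### C.2 Instances with an exact calibrator

Take $a=6\cdot10^5\epsilon$, $J=\lfloor L/(3T)\rfloor$ and $k=T\lfloor K/(6T)\rfloor$. Then $T\asymp B$, $TJ\asymp L$ and $K/2\le6k\le K$.

Block $t$ consists of $J$ triples of scores. Each triple has a known *head*. A hidden bit $\theta_{tj}$ says which of the other two scores is the head's *partner*. The remaining score is the *spare*. Define two kinds of law.

- Under $U_t$, the score is uniform on the heads of block $t$, and the accuracy is $p_t+a$.
- Under $R_{t,\zeta}$, the score is uniform on block $t$. The accuracy is $p_t+a(2+\zeta)$ on heads, $p_t-a\zeta$ on partners, and $p_t$ on spares.

Reporting $p_t+a$ on heads and partners, and $p_t$ on spares, has zero bias under all these laws. Every instance built from them therefore has an exact deterministic calibrator. Note that $U_t$ and $R_{t,0}$ do not depend on $\theta$.

Besides the twins, $\mu$ has *anchor* cells. For each $t$, there are $2k/T$ cells with measure $U_t/(2k)$ and $2k/T$ cells with measure $R_{t,0}/(2k)$. The anchors have total mass 2, and there are $6k$ cells in all. If $\sum_t\omega_{it}=T$ for every $i$, all these cells have equal mass, so $P$ is balanced.

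The next lemma shows that any accurate calibrator reveals the hidden bits, however it merges or randomizes scores. Let $W_t=\{p:|q-1|<1/2\}$. In each triple, guess that the partner is the non-head score that $g$ sends to $W_t$ with greater probability, breaking ties by a fixed rule. Let $D_t$ be the fraction of wrong guesses in block $t$.

**Lemma C.2.** If every $\rho_t\le1$, then every shared calibrator satisfies
$$\mathrm{CE}_\mu(g)\ge\frac a{24T}\sum_t\rho_tD_t.$$

*Proof.* Fix $t$. Let $\alpha(p),\gamma(p),\delta(p)$ be the averages of $g_p$ over the heads, partners and spares of the block. Each is a probability distribution in $p$. Put
$$u=\alpha(2-q)-(\gamma+\delta)q,\qquad d=\alpha-\gamma.$$
The bias at $p$ is $a\alpha(1-q)$ under $U_t$, and $\frac a3(u+\zeta d)$ under $R_{t,\zeta}$. Define
$$e_1=\sum_p\alpha|1-q|,\qquad e_2=\sum_p|u|,\qquad e_3=\sum_{p\in I_t}|d|.$$

For $|q|>5$ we have $|u|\ge\alpha+\gamma\ge|d|$. Lemma C.1 with $\kappa=2a/3$ thus bounds the twins' contribution below by $\frac a{3T}\sum_t\rho_t(e_3-e_2)$. That contribution is nonnegative, so it is also at least half this quantity. Adding the anchors gives
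$$\mathrm{CE}_\mu(g)\ge\frac aT\sum_t\Big(e_1+\frac{e_2}3+\frac{\rho_t(e_3-e_2)}6\Big)\ge\frac aT\sum_t\Big(e_1+\frac{e_2}6+\frac{\rho_te_3}6\Big).\tag{5}$$

We now bound $D_t$. Markov's inequality gives $\alpha(W_t)\ge1-2e_1$, so $1-\gamma(W_t)\le2e_1+e_3$. The identity
$$\delta q=-u+qd+2\alpha(1-q),$$
together with $1/2<q<3/2$ on $W_t$, gives $\delta(W_t)\le4e_1+2e_2+3e_3$.

In a wrongly guessed triple, the spare is sent to $W_t$ at least as often as the partner. Therefore
$$D_t\le1-\gamma(W_t)+\delta(W_t)\le6e_1+2e_2+4e_3.$$
Comparing with (5) proves the lemma. ∎

**Reduction to a divergence bound.** We use Assouad's method. Draw $\theta$ uniformly, and independently draw $(\omega,\zeta)$ from one of the three priors in C.3. Each prior has $\mathbb E|\mu|=3$. Under each, $\rho_t$ either equals 1 or has law $\mathrm{Binomial}(k,1/2)/k$. Hence $\mathbb P(\rho_t<1/4)\le e^{-k/8}\le0.01$.

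Call $\theta,\theta'$ *neighbours* if they differ in one bit. Suppose that, after averaging over $(\omega,\zeta)$, the laws of the data under any two neighbours have Kullback–Leibler divergence at most $0.02$. By Pinsker's inequality, each guess is wrong with probability at least $0.45$. So
$$X=\frac1T\sum_t\mathbf 1\{\rho_t\ge1/4\}D_t\in[0,1]\qquad\text{has}\qquad\mathbb EX\ge0.44.$$

Now suppose the learner is valid. By Markov's inequality, $|\mu|\le300$ with probability at least $0.99$. With probability at least $0.65$ we thus have both $|\mu|\le300$ and $\mathrm{CE}(\hat g)\le\epsilon$. On this event Lemma C.2 gives $X\le96\cdot300\,\epsilon/a\le0.05$. Hence $\mathbb EX\le0.40$, a contradiction.

It therefore suffices to show that the divergence between neighbours is at most $0.02$ when $N$ is below the claimed bound.

### C.3 Three priors

Consider the points of one twin pair in block $t$, each marked by the twin it came from. Let $\bar R_t$ be $R_{t,0}$ with an independent uniform mark. The points have intensity $\lambda\omega(1+\zeta f_\theta)\bar R_t$, for a function $f_\theta$ with
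$$\int f_\theta\,d\bar R_t=0,\qquad|f_\theta|\le4a.$$
The bound holds because all accuracies lie in $[1/4,3/4]$.

Take norms in $L^2(\bar R_t)$. Then $\|f_\theta\|$ does not depend on $\theta$. Fix neighbours $\theta,\theta'$ that differ in block $t$. The functions $f_\theta,f_{\theta'}$ differ only on one triple, so $\|f_\theta-f_{\theta'}\|^2\le Ca^2/J$.

Let $\mathbb E_0$ refer to the process of intensity $\lambda\bar R_t$. Relative to it, the choice $\omega=1$ with a uniform sign $\zeta$ has likelihood ratio
$$\ell_\theta=\frac12\sum_{\zeta=\pm1}\prod_i\big(1+\zeta f_\theta(z_i)\big).$$
This equals 1 unless there are at least two points. By (4), $\mathbb E_0\ell_\theta\ell_{\theta'}=\cosh(\lambda\langle f_\theta,f_{\theta'}\rangle)$. If $\lambda a^2\le1$, the mean value theorem gives
$$\mathbb E_0(\ell_\theta-\ell_{\theta'})^2\le\sinh(\lambda\|f_\theta\|^2)\,\lambda\|f_\theta-f_{\theta'}\|^2\le C\lambda^2a^4/J.\tag{6}$$

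**Prior 1: the term $L/\epsilon^2$.** Set all $\omega_{it}=\zeta_{it}=1$. The cells are balanced. Poisson processes with intensities $\Lambda,\Lambda'$ on a finite set have divergence at most $\sum(\Lambda-\Lambda')^2/\Lambda'$. Here this is at most
$$Ck\lambda a^2/J\le CN\epsilon^2/L.$$
Thus $N\ge cL/\epsilon^2$ is necessary in Theorems 3.1 and 3.2.

**Prior 2: the other terms of Theorem 3.2.** If $L>KB$, then $\mathcal R\le3L/\epsilon^2$ and Prior 1 suffices. So assume $L\le KB$ and
$$N\le c\max\Big\{\frac{\sqrt{KLB}}{\epsilon^2},\ \Big(\frac{K^2LB^2}{\epsilon^4}\Big)^{1/3}\Big\}.$$
Then $N\le cKB/\epsilon^2$, so $\lambda a^2\le1$ for small $c$.

Put $\phi=\min\{1,\lambda\}$. Independently for each $(i,t)$:

- with probability $1/2$, take $\omega_{it}=1$ and a uniform sign $\zeta_{it}$;
- with probability $\phi/2$, take $\omega_{it}=1/\phi$ and $\zeta_{it}=0$;
- otherwise, take $\omega_{it}=\zeta_{it}=0$.

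For one pair and block $t$, the mixture likelihood ratios under $\theta$ and $\theta'$ differ by $\frac12(\ell_\theta-\ell_{\theta'})$. This vanishes unless the number of points $m$ is at least 2. In that case the second component alone contributes
$$\frac\phi2\,e^{\lambda-\lambda/\phi}\phi^{-m}\ge\frac1{2e\phi}$$
to each likelihood ratio. By (6), the $\chi^2$ divergence is at most $C\phi\lambda^2a^4/J$.

The Kullback–Leibler divergence is at most $\chi^2$, and it adds over the $k$ independent pairs. Its total is at most
$$\frac{Ck\phi\lambda^2a^4}J\le C\min\Big\{\frac{N^2\epsilon^4}{KLB},\ \frac{N^3\epsilon^4}{K^2LB^2}\Big\}\le0.02$$
for small $c$. This proves the lower bound of Theorem 3.2. ∎

**Prior 3: Theorem 3.3.** Assume $N\le c\sqrt{KL}\,B/\epsilon^2$. Since $K\ge LB^2/\epsilon^4$, we have $N\le cK$. So $\lambda T=n/k\le1$ for small $c$.

Independently for each pair $i$:

- with probability $1/2$, take all $\omega_{it}=1$ and independent uniform signs $\zeta_{it}$;
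- otherwise, take all $\zeta_{it}=0$, give one uniformly chosen block weight $(T+1)/2$, and give every other block weight $1/2$.

In both cases $\sum_t\omega_{it}=T$, so the cells are balanced.

Consider all the points of one pair, relative to the process with intensity $\lambda\bar R_{t'}$ on each block $t'$. Let $m$ points fall in block $t$, and $m'$ elsewhere. The likelihood ratios under $\theta$ and $\theta'$ differ by at most $\frac12|\ell_\theta-\ell_{\theta'}|\,2^{m'}$. For $m\ge2$, the component in which block $t$ is the heavy block contributes
$$\frac1{2T}\Big(\frac{T+1}2\Big)^m2^{-m'}\ge\frac T8\,2^{-m'}$$
to each of them.

Under the reference process, $m'$ is independent of block $t$, and $\mathbb E\,8^{m'}\le e^{7\lambda T}\le e^7$. By (6), the $\chi^2$ divergence for one pair is at most $C\lambda^2a^4/(TJ)$. The total Kullback–Leibler divergence is at most
$$\frac{Ck\lambda^2a^4}{TJ}\le\frac{CN^2\epsilon^4}{KLB^2}\le0.02$$
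for small $c$. This proves the lower bound of Theorem 3.3. ∎

### C.4 Instances without an exact calibrator

It remains to prove the term $KB/(\epsilon^2\log^3K)$ in Theorem 3.1.

We use Lemma 1 of Cai and Low (2011), with Bernstein's estimate for polynomial approximation of $|x|$ as quoted there. For every even $r\ge2$, there are two laws on $[-1,1]$ whose first $r$ moments agree and whose mean absolute values differ by at least $c/r$.

Choose $r=O(\log K)$ with $\sqrt{r!}\ge10K^2$. Let $w$ be the average of the two mean absolute values, and mix each law equally with the point mass at $1-w$. This gives laws $\nu_+,\nu_-$ with $r$ matching moments and
$$\mathbb E_{\nu_\pm}|\zeta|=\tfrac12\pm\xi,\qquad\xi\ge c/\log K.$$
Take $a=4\epsilon/\xi$, which is at most $1/24$ by the assumption on $\epsilon$. Then $T\ge cB/\log K$. Take $k=2T\lfloor K/(6T)\rfloor$.

**The instance.** Block $t$ now has two scores, $(t,+)$ and $(t,-)$. Under $R_{t,\zeta}$ they are equally likely, with accuracies $p_t\pm a(1+\zeta)$. The twins have all $\omega_{it}=1$. The $\zeta_{it}$ are independent, and are drawn either all from $\nu_+$ or all from $\nu_-$.

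For each score $(t,\pm)$, add $k/(2T)$ anchor cells of mass $1/(2k)$, supported on that score and with accuracy $p_t\pm a$. There are $3k\in[K/2,K]$ cells of equal mass, and $|\mu|=3/2$.

**An accurate calibrator reveals the prior.** Let $\alpha(p)=g_p(t,+)$ and $\gamma(p)=g_p(t,-)$. Put $d=\alpha-\gamma$ and $\Delta_t=\frac12\sum_p|d|\in[0,1]$. The anchors of block $t$ contribute $\frac a{2T}\sum_p\frac12(\alpha|1-q|+\gamma|1+q|)$ to $\mathrm{CE}_\mu(g)$. Each summand satisfies
$$\tfrac12\big(\alpha|1-q|+\gamma|1+q|\big)\ge\min\{\alpha,\gamma\}+2|d|\,\mathbf 1\{|q|>5\}.$$
Combine this with Lemma C.1, using $\kappa=a$, $\rho_t\le1$ and $\sum_p\min\{\alpha,\gamma\}=1-\Delta_t$. We obtain
$$\mathrm{CE}_\mu(g)\ge\frac a{2T}\sum_t\big(1+(2\rho_t-1)\Delta_t\big).\tag{7}$$
Two calibrators attain equality in (7). One reports $p_t$ on both scores of each block, so that all $\Delta_t=0$. The other reports $p_t\pm a$, so that all $\Delta_t=1$.

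By Markov's inequality, $\frac1T\sum_t|\rho_t-\mathbb E\rho_t|\le\xi/10$ except with probability $10/(\xi\sqrt k)$. This probability is at most $0.01$ because $K\ge C_0$.

Let $\bar\Delta$ be the average of the $\Delta_t$. On the event above, comparison with the two calibrators gives
$$\mathrm{CE}_\mu(g)-\inf_{g'}\mathrm{CE}_\mu(g')\ge\begin{cases}a\xi(\bar\Delta-0.1)&\text{under }\nu_+,\\ a\xi(0.9-\bar\Delta)&\text{under }\nu_-.\end{cases}$$
A successful learner makes the left side at most $3\epsilon/2=0.375\,a\xi$. It therefore has $\bar\Delta<1/2$ under $\nu_+$ and $\bar\Delta>1/2$ under $\nu_-$. This test is correct with probability at least $0.65$ under either prior. The two laws of the data must thus be at total variation distance at least $0.3$.

**The priors are indistinguishable.** The points of one pair in one block have intensity $\lambda(1+\zeta f)\bar R_t$, where again $\int f\,d\bar R_t=0$ and $|f|\le4a$. Let $\ell_\zeta$ be their likelihood ratio relative to $\zeta=0$. By (4), $\mathbb E_0\ell_\zeta\ell_{\zeta'}=\exp(\lambda\|f\|^2\zeta\zeta')$. If $16\lambda a^2\le1$, then
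$$\mathbb E_0\Big(\int\ell_\zeta\,d(\nu_+-\nu_-)\Big)^2=\sum_{j>r}\frac{(\lambda\|f\|^2)^j}{j!}\Big(\int\zeta^j\,d(\nu_+-\nu_-)\Big)^2\le\frac4{r!}.$$
The total variation distance for this pair and block is then at most $1/\sqrt{r!}$. There are $kT\le K^2$ such independent pieces, and the anchors do not depend on the prior. So the total distance is at most $0.1$, a contradiction.

Hence $16\lambda a^2>1$, that is,
$$N>\frac{kT}{80a^2}\ge\frac{c\,KB}{\epsilon^2\log^3K}.$$
Together with Prior 1, this proves the lower bound of Theorem 3.1. ∎
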